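# Adaptive Primal-Dual Coordinate Sampling with Partially Read Feature Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized empirical risk minimization (ERM) of linear predictors through its bilinear saddle-point form. Liu, Wang and So proved that the stochastic primal-dual coordinate method (SPDC) converges linearly under adaptive sampling, provided that its iterates satisfy an inequality involving the unknown solution. Each of their iterations reads a whole feature vector. We remove the hypothesis and reduce the cost. Our method accepts any history-dependent sampling probabilities above a floor, keeps the accelerated iteration count of importance sampling, and reads only a random part of the sampled feature vector. Its running time is governed by a matrix parameter that combines Euclidean row norms with $\ell_{2/3}$ quasi-norms. This parameter is at most twice its counterparts for row-based methods and for the entrywise method of Carmon, Jin, Sidford and Tian. With $n$ examples, it can be smaller than all of them by a factor of order $n$. We also give a doubly adaptive method that samples exactly in proportion to its current gradient maps in logarithmic time per step. Its guaranteed progress is multiplied by one plus the $\chi^2$-divergence between the adaptive and static distributions.

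*Keywords:* primal-dual methods; adaptive importance sampling; entrywise sampling; numerical sparsity

## 1. Introduction

Many classification and regression models are trained by solving

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x),\qquad g(x)=\sum_{j=1}^d g_j(x_j). \tag{1}$$

Here $a_i^\top$ is the $i$-th row of $A\in\mathbb R^{n\times d}$, each $\phi_i$ is convex and $(1/\gamma)$-smooth, and each $g_j$ is closed, proper and $\lambda$-strongly convex. Examples are the logistic, smoothed hinge and squared losses with a ridge or elastic-net penalty. Conjugating the losses gives

$$\min_x\max_y\ \frac1n y^\top Ax-\frac1n\sum_{i=1}^n\phi_i^*(y_i)+g(x). \tag{2}$$

Each $\phi_i^*$ is $\gamma$-strongly convex, and (2) has a unique saddle point $(x^*,y^*)$. Zero rows and columns decouple, so we assume that there are none. Let $\mathcal S$ be the support of $A$, and put

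$$N=|\mathcal S|,\qquad R=\max_i\|a_i\|_2,\qquad \omega=\sqrt{n\lambda\gamma}.$$

Arithmetic operations, elementary functions, uniform random numbers and scalar proximal maps have unit cost.

Accelerated stochastic methods reduce the error by a constant factor at the price of $O(1)$ passes over the data and $O(C(A)/\omega)$ further operations. For SPDC (Zhang and Xiao, 2017), $C(A)=ndR$. Static importance sampling gives $d\sum_i\|a_i\|_2$ (Allen-Zhu et al., 2016; Zhang and Xiao, 2017; Chambolle et al., 2018), and sparse updates give $NR$ (Alacaoglu et al., 2022). Doubly stochastic methods also sample primal coordinates (Yu et al., 2015; Tan et al., 2018; Xiao and Liu, 2026). The best entrywise bound known to us is that of Carmon et al. (2020), which follows work of Gupta and Sidford (2018). For Euclidean matrix games and regression, their matrix parameter is

$$\sqrt N\,L_{\rm co},\qquad L_{\rm co}^2=\max\Big\{\sum_i\|A_{i:}\|_1^2,\ \sum_j\|A_{:j}\|_1^2\Big\}.$$

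Less is known when the probabilities depend on the iterates. Csiba et al. (2015) and Stich et al. (2017) analyze adaptive rules without acceleration, and Shibagaki and Takeuchi (2017) propose sampling SPDC by optimality violations. Our starting point is the method SPDC-AIS of Liu et al. (2021). Their Theorem 1 gives an accelerated linear rate if their inequality (15), which involves $y^*$ and two consecutive distributions, holds at every iteration. Their Theorem 2 treats an ideal distribution that takes $O(nd)$ time to form. Under a further assumption, it improves the condition-number term of SPDC by a factor of at most two.

In this paper, we improve both results. Write $\|z\|_{2/3}=(\sum_k|z_k|^{2/3})^{3/2}$ and define

$$\Phi(A)=\min_{H\subseteq\mathcal S}\Big\{\sum_{(i,j)\in H}\|a_i\|_2+\sum_i\|T_{i:}\|_{2/3}+\sum_j\|T_{:j}\|_{2/3}\Big\}, \tag{3}$$

where $T$ is $A$ with the entries in $H$ set to zero. Our main result, Theorem 1, attains $C(A)=\Phi(A)$ under adaptive sampling, with no hypothesis on the trajectory. Section 4 shows that $\Phi(A)$ is at most twice each parameter above and can be polynomially smaller than all of them. Theorem 2 shows that SPDC-AIS itself needs no such hypothesis once its step sizes are reduced by one third. Theorem 3 gives a method whose ideal distribution is maintained exactly in $O(\log(n+d))$ time per step, and quantifies the resulting gain.

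Several ingredients are borrowed. Tables of stale values come from SAGA (Defazio et al., 2014; Balamurugan and Bach, 2016). Pulling the iterate toward a stale point is used by Carmon et al. (2020) and Alacaoglu and Malitsky (2022). Our sparse correction step is modeled on PURE-CD (Alacaoglu et al., 2020) and is related to the splitting of Tseng (2000). Gupta and Sidford (2018) keep the large entries of a row and sample the others. Quasi-norms of component Lipschitz constants appear in Diakonikolas (2024). Our analysis rests on giving each matrix entry its own refresh rate and its own weight in a potential that does not depend on the adaptive probabilities.

## 2. SINGLY ADAPTIVE SAMPLING

In this section, the adaptive rule selects a dual coordinate. Except in Theorem 2, we use the rescaled variables $\sqrt\lambda\,x$ and $\sqrt{\gamma/n}\,y$, again called $x$ and $y$. Problem (2) becomes

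$$\min_x\max_y\ y^\top Kx+\sum_jf_j(x_j)-\sum_ih_i(y_i),\qquad K=A/\omega, \tag{4}$$

where $f_j(s)=g_j(s/\sqrt\lambda)$ and $h_i(s)=\phi_i^*(s\sqrt{n/\gamma})/n$ are 1-strongly convex. The optimality conditions are

$$-(K^\top y^*)_j\in\partial f_j(x_j^*),\qquad (Kx^*)_i\in\partial h_i(y_i^*). \tag{5}$$

We measure the error by $D_t=\|x^t-x^*\|_2^2+\|y^t-y^*\|_2^2$. In the original variables, this is $\lambda\|x^t-x^*\|_2^2+(\gamma/n)\|y^t-y^*\|_2^2$. Doubly indexed quantities are defined and summed only over $\mathcal S$.

### 2.1. SPDC-AES

Our method, SPDC with adaptive entry sampling, uses numbers $0<c_{ij}\le\|K_{i:}\|_2$ such that

$$\sum_j\frac{K_{ij}^2}{c_{ij}^2}\le2\ \text{ for all }i,\qquad \sum_{i:\,c_{ij}<\|K_{i:}\|_2}\frac{K_{ij}^2}{c_{ij}^2}\le1\ \text{ for all }j. \tag{6}$$

They are constructed in Section 2.2. Define

$$L_i=1+4\|K_{i:}\|_2,\qquad \Lambda=\sum_iL_i,\qquad q_i=L_i/\Lambda,$$

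$$\nu_{ij}=1+4c_{ij},\qquad M_j=\sum_i\nu_{ij},\qquad \pi_{ij}=\nu_{ij}/L_i\in(0,1],$$

$$m_{ij}=8K_{ij}^2/\nu_{ij}^2,\qquad \bar m_{ij}=(1-\pi_{ij})m_{ij}.$$

Note that $\bar m_{ij}=0$ when $c_{ij}=\|K_{i:}\|_2$. Hence (6) implies

$$\sum_jm_{ij}\le1,\qquad \sum_i\bar m_{ij}\le1. \tag{7}$$

Entry $(i,j)$ keeps a stale copy $u_{ij}$ of $x_j$ and a stale copy $v_{ij}$ of $y_i$.

---

**Algorithm 1** SPDC-AES

**Input:** $x^0$, $y^0$ and $\delta\in[0,1)$.

**Initialize:** $\eta=(1-\delta)/(12\Lambda)$, $u_{ij}=x_j^0$, $v_{ij}=y_i^0$. Maintain $s_j=\sum_iK_{ij}v_{ij}$ and $b_i=\sum_jK_{ij}u_{ij}$ throughout.

**For** $t=0,1,\dots$:

1. Using the history in any way, choose a distribution $p^t\ge(1-\delta)q$. Draw $i=i_t$ from $p^t$ and put $\alpha=\eta L_i/p_i^t$.
2. Draw independent sets $J$ and $J'$. Each contains each $j$ with $(i,j)\in\mathcal S$ independently with probability $\pi_{ij}$.
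3. Compute
$$\begin{aligned}
\tilde x_j&=\operatorname{prox}_{f_j/M_j}(x_j-s_j/M_j)\qquad(j\in J\cup J'),\\
\tilde b_i&=b_i+\sum_{j\in J'}K_{ij}(\tilde x_j-u_{ij})/\pi_{ij},\\
\tilde y_i&=\operatorname{prox}_{h_i/L_i}(y_i+\tilde b_i/L_i).
\end{aligned}$$
4. With old values on all right-hand sides, update
$$\begin{aligned}
y_i&\leftarrow y_i-\alpha\Big[y_i-\tilde y_i-\sum_{j\in J}m_{ij}(v_{ij}-y_i)\Big],\\
x_j&\leftarrow x_j-\alpha\Big[x_j-\tilde x_j-\bar m_{ij}(u_{ij}-x_j)-\frac{K_{ij}}{\nu_{ij}}(v_{ij}-\tilde y_i)\Big]&&(j\in J),\\
u_{ij}&\leftarrow u_{ij}-\alpha(u_{ij}-x_j),\qquad v_{ij}\leftarrow v_{ij}-\alpha(v_{ij}-y_i)&&(j\in J).
\end{aligned}$$

---

### 2.2. Implementation of the Sampling

We first choose the entry rates. The minimizer in (3) is not needed for this.

**Lemma 1.** *Numbers $0<c_{ij}\le\|K_{i:}\|_2$ satisfying (6) and $\sum_{ij}c_{ij}\le6\Phi(A)/\omega$ can be computed in $O(N\log(n+d))$ time.*

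*Proof.* For $e=(i,j)$, put $R_e=\|K_{i:}\|_2$. Call the support of a row or column a *line*. For a line $\ell$, let

$$F_\ell(B)=\sum_{e\in\ell}\min\{R_e,\ B^{1/3}|K_e|^{2/3}\}.$$

Start from $B=\max_{e\in\ell}|K_e|$, double $B$ until $F_\ell(B)\le B$, and call the result $B_\ell$. For any $H\subseteq\mathcal S$, set

$$\beta_\ell=\frac32\sum_{e\in\ell\cap H}R_e+\|(K_e)_{e\in\ell\setminus H}\|_{2/3}\ \ge\ \max_{e\in\ell}|K_e|.$$

The inequality $B^{1/3}X^{2/3}\le B/3+2X/3$ gives $F_\ell(B)\le B/3+2\beta_\ell/3$. The test therefore succeeds whenever $B\ge\beta_\ell$, and so $B_\ell\le2\beta_\ell$. For $H=\emptyset$ we have $\beta_\ell\le|\ell|^{3/2}\max_{e\in\ell}|K_e|$, so $O(\log(n+d))$ doublings suffice.

Define

$$c_e=\min\Big\{R_e,\ \max_{\ell\ni e}B_\ell^{1/3}|K_e|^{2/3}\Big\}.$$

If $e\in\ell$ and $c_e<R_e$, then $B_\ell^{1/3}|K_e|^{2/3}\le c_e<R_e$. Consequently,

$$\sum_{e\in\ell:\,c_e<R_e}\frac{K_e^2}{c_e^2}\le\sum_{e\in\ell:\,c_e<R_e}\frac{B_\ell^{1/3}|K_e|^{2/3}}{B_\ell}\le\frac{F_\ell(B_\ell)}{B_\ell}\le1.$$

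In a row, the entries with $c_e=R_e$ contribute at most 1 more. This proves (6).

Finally, take $H$ optimal in (3). Since every entry lies in two lines,

$$\sum_ec_e\le\sum_\ell F_\ell(B_\ell)\le2\sum_\ell\beta_\ell\le6\Phi(A)/\omega.\qquad\square$$

Put $n_i=1+\sum_j\pi_{ij}$ and $\bar n=\sum_iq_in_i$. The sets $J$ and $J'$ can be drawn in expected time $O(n_i)$, as is standard (see Bringmann and Panagiotou, 2017). Indices with $\pi_{ij}>1/2$ receive individual coin flips. Every other index is given the intensity $-\log(1-\pi_{ij})\le2\pi_{ij}$. We draw a Poisson number of points whose mean is the total intensity, distribute them proportionally with a precomputed alias table (Walker, 1977), and keep the indices that are hit. By Poisson splitting, the inclusions are independent and have the required probabilities.

Changing one copy changes one maintained sum. Thus Steps 2–4 take $O(n_i)$ expected time. To bound the work, we ask that the rule not favor expensive rows too strongly:

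$$\sum_ip_i^tn_i\le2\bar n. \tag{8}$$

Any proposed distribution $\hat p^t$ can be made admissible by taking

$$p^t=(1-\delta_t)q+\delta_t\hat p^t,\qquad \delta_t=\min\Big\{\delta,\ \bar n\Big/\sum_i\hat p_i^tn_i\Big\}.$$

For instance, following Liu et al. (2021), $\hat p_i^t$ may be proportional to a power of the last computed value of $L_i|\tilde y_i-y_i|$. Their binary tree and one more running sum then implement Step 1 in $O(\log n)$ time. For $p^t=q$, an alias table takes $O(1)$ time.

### 2.3. Convergence Analysis

**Theorem 1.** *For every history-dependent choice of $p^t\ge(1-\delta)q$, Algorithm 1 satisfies*

$$\mathbb E D_t\le2\left(1-\frac{1-\delta}{84\Lambda}\right)^tD_0,\qquad \Lambda=n+\frac{4\sum_i\|a_i\|_2}{\sqrt{n\lambda\gamma}}.$$

*If (8) also holds, then for $\varepsilon\in(0,1)$ it reaches $\mathbb ED_t\le\varepsilon D_0$ with expected work*

$$O\left(\frac1{1-\delta}\Big(N+\frac{\Phi(A)}{\sqrt{n\lambda\gamma}}\Big)\log\frac2\varepsilon\right),$$

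*apart from an $O(N\log(n+d))$ setup and the cost of Step 1.*

For the proof, let $Z=(x,y,u,v)$ be the current state. Let $Z^*=(x^*,y^*,u^*,v^*)$ with $u_{ij}^*=x_j^*$ and $v_{ij}^*=y_i^*$. We use the seminorm

$$\|Z\|_m^2=\|x\|_2^2+\|y\|_2^2+\sum_{ij}\big(\bar m_{ij}u_{ij}^2+m_{ij}v_{ij}^2\big)$$

and its bilinear form $\langle\cdot,\cdot\rangle_m$. Let $\mathbb E_t$ denote expectation given the history and $p^t$.

Define $\tilde x_j$ by Step 3 for every $j$. We may suppose that sets $J,J'$ are drawn for every row, independently of $i_t$, so that $\tilde y_i$ is also defined for every $i$. Given the history, $\tilde x$ is deterministic and $\tilde y_i$ depends only on the set $J'$ of row $i$. Put

$$\hat x=x-\tilde x,\quad \hat y=y-\tilde y,\quad \hat u_{ij}=u_{ij}-x_j,\quad \hat v_{ij}=v_{ij}-y_i,\quad \xi=\tilde x-x^*,\quad \zeta=\tilde y-y^*.$$

Step 4 reads $Z\leftarrow Z-\alpha G_i$. The $y_i$ component of $G_i$ is $\hat y_i-\sum_{j\in J}m_{ij}\hat v_{ij}$. For $j\in J$, its $x_j$, $u_{ij}$ and $v_{ij}$ components are

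$$\hat x_j-\bar m_{ij}\hat u_{ij}-\frac{K_{ij}}{\nu_{ij}}(\hat v_{ij}+\hat y_i),\qquad \hat u_{ij},\qquad \hat v_{ij}.$$

All other components vanish. Finally, define

$$Q_i=L_i\mathbb E_t\hat y_i^2+\sum_j\nu_{ij}\big(\hat x_j^2+\bar m_{ij}\hat u_{ij}^2+m_{ij}\hat v_{ij}^2\big),\qquad Q=\sum_iQ_i,\qquad W=\|\xi\|_2^2+\mathbb E_t\|\zeta\|_2^2.$$

The key lemma says that the mean step points toward $Z^*$.

**Lemma 2.** *We have $\sum_iL_i\mathbb E_t\langle G_i,Z-Z^*\rangle_m\ge Q/2+W$.*

*Proof.* We average over $J$, which is independent of $\tilde y_i$, and use $L_i\pi_{ij}=\nu_{ij}$. Substituting $x-x^*=\hat x+\xi$ and $y-y^*=\hat y+\zeta$ gives

$$\sum_iL_i\mathbb E_t\langle G_i,Z-Z^*\rangle_m=Q+\mathbb E_tI_1-\mathbb E_tI_2, \tag{9}$$

where

$$I_1=\sum_jM_j\hat x_j\xi_j+\sum_iL_i\hat y_i\zeta_i-\sum_{ij}K_{ij}(v_{ij}-\tilde y_i)\xi_j,\qquad I_2=\sum_{ij}K_{ij}(\hat v_{ij}+\hat y_i)\hat x_j.$$

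The proximal steps give $M_j\hat x_j-s_j\in\partial f_j(\tilde x_j)$ and $L_i\hat y_i+\tilde b_i\in\partial h_i(\tilde y_i)$. Let $e_i=\tilde b_i-(K\tilde x)_i$. By (5) and strong convexity,

$$\Big(M_j\hat x_j-\sum_iK_{ij}(v_{ij}-y_i^*)\Big)\xi_j\ge\xi_j^2,\qquad \big(L_i\hat y_i+(K\xi)_i+e_i\big)\zeta_i\ge\zeta_i^2.$$

Adding all these inequalities yields

$$\mathbb E_tI_1\ge W-\sum_i\mathbb E_t[e_i\zeta_i]. \tag{10}$$

The error $e_i=\sum_jK_{ij}(\tilde x_j-u_{ij})(\mathbf 1_{j\in J'}/\pi_{ij}-1)$ is a sum of independent centered terms. Let $y_i^\circ$ be the deterministic value that $\tilde y_i$ would take if $\tilde b_i$ were replaced by $(K\tilde x)_i$. Proximal maps are nonexpansive, so $|\tilde y_i-y_i^\circ|\le|e_i|/L_i$. Therefore

$$\mathbb E_t[e_i\zeta_i]=\mathbb E_t[e_i(\tilde y_i-y_i^\circ)]\le\frac{\mathbb E_te_i^2}{L_i}=\frac18\sum_j\nu_{ij}\bar m_{ij}(\hat u_{ij}+\hat x_j)^2\le\frac{Q_i}4, \tag{11}$$

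where the last step uses $\bar m_{ij}\le1$.

Next, $|K_{ij}|=\nu_{ij}\sqrt{m_{ij}/8}$ and $ab\le a^2+b^2/4$ give

$$|K_{ij}(\hat v_{ij}+\hat y_i)\hat x_j|\le\frac{\nu_{ij}}4\big(m_{ij}\hat v_{ij}^2+m_{ij}\hat y_i^2+\hat x_j^2\big).$$

By (7) and $\nu_{ij}\le L_i$, we have $\sum_j\nu_{ij}m_{ij}\le L_i$. Thus $\mathbb E_tI_2\le Q/4$. Together with (9)–(11), this proves the lemma. $\square$

The same quantities control the length of a step and the distance to the solution.

**Proposition 1.** *We have $L_i\mathbb E_t\|G_i\|_m^2\le6Q_i$ and $\|Z-Z^*\|_m^2\le\frac72(Q+4W)$.*

*Proof.* By (7) and Cauchy–Schwarz, the squared $y_i$ component of $G_i$ is at most $2\hat y_i^2+2\sum_{j\in J}m_{ij}\hat v_{ij}^2$. Since $1+\bar m_{ij}+\frac18+\frac18\le\frac94$, the squared $x_j$ component is at most

$$\tfrac94\big(\hat x_j^2+\bar m_{ij}\hat u_{ij}^2+m_{ij}\hat v_{ij}^2+m_{ij}\hat y_i^2\big).$$

Adding the components of the copies and using (7) again gives

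$$\|G_i\|_m^2\le\tfrac{17}4\hat y_i^2+\sum_{j\in J}\big(\tfrac94\hat x_j^2+\tfrac{13}4\bar m_{ij}\hat u_{ij}^2+\tfrac{21}4m_{ij}\hat v_{ij}^2\big).$$

The first claim follows by taking expectations.

For the second claim, Cauchy–Schwarz gives

$$(x_j-x_j^*)^2\le\tfrac54(\hat x_j^2+4\xi_j^2),\qquad (u_{ij}-x_j^*)^2\le\tfrac94(\hat u_{ij}^2+\hat x_j^2+4\xi_j^2).$$

The analogous bounds hold for $y_i$ and $v_{ij}$. Sum them with their weights, take expectations, and use (7) and $L_i,M_j,\nu_{ij}\ge1$. $\square$

*Proof of Theorem 1.* The floor on $p^t$ ensures $\eta L_i/p_i^t\le1/12$. By Lemma 2 and Proposition 1,

$$\begin{aligned}
\mathbb E_t\|Z^{t+1}-Z^*\|_m^2-\|Z^t-Z^*\|_m^2
&=-2\eta\sum_iL_i\mathbb E_t\langle G_i,Z^t-Z^*\rangle_m+\sum_i\frac{\eta^2L_i^2}{p_i^t}\mathbb E_t\|G_i\|_m^2\\
&\le-\eta(Q+2W)+\frac\eta2Q\\
&\le-\frac\eta7\|Z^t-Z^*\|_m^2.
\end{aligned}$$

Moreover, $D_t\le\|Z^t-Z^*\|_m^2$, and (7) gives $\|Z^0-Z^*\|_m^2\le2D_0$. This proves the rate.

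Hence $\lceil84\Lambda(1-\delta)^{-1}\log(2/\varepsilon)\rceil$ iterations suffice. Under (8), each has expected cost $O(\bar n)$. In (3), row $i$ either meets $H$ or contributes $\|a_i\|_{2/3}\ge\|a_i\|_2$, so $\sum_i\|a_i\|_2\le\Phi(A)$. Lemma 1 now yields

$$\Lambda\bar n=\Lambda+\sum_{ij}\nu_{ij}\le2N+28\,\Phi(A)/\omega.\qquad\square$$

We next remove the trajectory hypothesis for SPDC-AIS itself. In the original variables of (2), and with $x^{-1}=x^0$, let

$$\bar x^t=x^t+\theta(x^t-x^{t-1}),\qquad \sigma_i=\frac{\sigma}{np_i^t},\qquad \Delta_i=\operatorname{prox}_{\sigma_i\phi_i^*}(y_i^t+\sigma_ia_i^\top\bar x^t)-y_i^t.$$

That method draws $i$ from $p^t$, adds $\Delta_i$ to $y_i^t$, and sets

$$x^{t+1}=\operatorname{prox}_{\tau g}\Big(x^t-\frac\tau nA^\top y^t-\frac{\tau\Delta_i}{np_i^t}a_i\Big).$$

**Theorem 2.** *Let the history-dependent probabilities satisfy $p_i^t\ge(1-\delta)/n$, and take*

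$$\tau=\frac{1-\delta}{3R}\sqrt{\frac\gamma{n\lambda}},\qquad \sigma=\frac{1-\delta}{3R}\sqrt{\frac{n\lambda}\gamma},\qquad \theta=1-\frac{2(1-\delta)}{4n+3R\sqrt{n/(\lambda\gamma)}}.$$

*Then $X^t=x^t-x^*$ and $Y^t=y^t-y^*$ satisfy*

$$\mathbb E\Big[\Big(\frac1{2\tau}+\lambda\Big)\|X^t\|_2^2+\frac{\|Y^t\|_2^2}{4\sigma}\Big]\le\theta^t\Big[\Big(\frac1{2\tau}+\lambda\Big)\|X^0\|_2^2+\frac{\|Y^0\|_2^2}{2\sigma}\Big].$$

*Proof.* We follow Zhang and Xiao (2017), but keep the probabilities out of the potential. Put $S^t=x^t-x^{t-1}$, $\tilde Y=Y^t+\Delta$, and

$$\Psi_t=\Big(\frac1{2\tau}+\lambda\Big)\|X^t\|_2^2+\frac{\|Y^t\|_2^2}{2\sigma}+C_t,\qquad C_t=\frac{\langle Y^t,AS^t\rangle}n+\frac{\|S^t\|_2^2}{4\tau}.$$

For the sampled index $i$, let

$$w=\frac{A^\top Y^t}n+\frac{\Delta_i}{np_i^t}a_i=\frac{A^\top Y^{t+1}}n+\frac{(1-p_i^t)\Delta_i}{np_i^t}a_i.$$

Then $\mathbb E_tw=A^\top\tilde Y/n$. Strong monotonicity of $\partial g$ gives the first inequality below. Strong monotonicity of the $n$ maps $\partial\phi_k^*$, averaged over $k$, gives the second:

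$$\frac{\|X^{t+1}\|_2^2-\|X^t\|_2^2+\|S^{t+1}\|_2^2}{2\tau}+\lambda\|X^{t+1}\|_2^2\le-\langle w,X^{t+1}\rangle,$$

$$\frac{\mathbb E_t[\|Y^{t+1}\|_2^2-\|Y^t\|_2^2+\Delta_i^2]}{2\sigma}+\frac\gamma n\|\tilde Y\|_2^2\le\langle\mathbb E_tw,X^t+\theta S^t\rangle.$$

In expectation, the right-hand sides add up to $\mathbb E_t[\theta\langle w,S^t\rangle-\langle w,S^{t+1}\rangle]$. We insert the first form of $w$ in the first term and the second form in the second term. Since $\tau\sigma R^2\le(1-\delta)^2/8$, every vector $S$ satisfies

$$\Big|\frac{\Delta_i}{np_i^t}\langle a_i,S\rangle\Big|\le\frac{\|S\|_2^2}{4\tau}+\frac{\Delta_i^2}{8\sigma}.$$

Applying this to $S^t$ and $S^{t+1}$ yields

$$\mathbb E_t\Psi_{t+1}\le\frac{\|X^t\|_2^2}{2\tau}+\frac{\|Y^t\|_2^2}{2\sigma}+\theta C_t-\sum_k\Big(\frac{p_k^t\Delta_k^2}{4\sigma}+\frac\gamma n\tilde Y_k^2\Big).$$

As $Y_k^t=\tilde Y_k-\Delta_k$, Cauchy–Schwarz bounds the $k$-th summand below by

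$$\frac{(Y_k^t)^2}{4\sigma/p_k^t+n/\gamma}\ge\frac{1-\theta}{2\sigma}(Y_k^t)^2.$$

The parameters also satisfy $(1+2\lambda\tau)^{-1}\le\theta$. Hence $\mathbb E_t\Psi_{t+1}\le\theta\Psi_t$. To finish, note that $C_0=0$ and that $\|A\|_2^2\le nR^2$ implies

$$C_t\ge-\frac{\tau\|A\|_2^2}{n^2}\|Y^t\|_2^2\ge-\frac{\|Y^t\|_2^2}{4\sigma}.\qquad\square$$

## 3. DOUBLY ADAPTIVE SAMPLING

The ideal distribution of Liu et al. (2021) is expensive because one step changes all $n$ gradient maps. We now let coordinates interact only through stale copies. A step then changes at most two proximal points, and sampling by the current gradient maps becomes cheap. We work with (4), and the symbols $L,m,s,Q,Z,\xi$ are defined afresh.

### 3.1. SPD1-EIS

Form a graph whose nodes are the columns and rows of $K$. Write $z=(x,y)$, and let $\psi_k$ be the function $f_j$ or $h_i$ belonging to node $k$. Each $(i,j)\in\mathcal S$ gives an arc $e=(i\to j)$ with coefficient $K_e=K_{ij}$, and a reverse arc with coefficient $-K_{ij}$. By (5) and this antisymmetry,

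$$-\sum_{e=(k\to l)}K_ez_k^*\in\partial\psi_l(z_l^*)\ \text{ for each }l,\qquad \sum_{\text{all }e=(k\to l)}K_e\xi_k\xi_l=0\ \text{ for every }\xi. \tag{12}$$

Let $B_k$ be the $\ell_{2/3}$ quasi-norm of the row or column $k$ of $K$. For an arc $e$ leaving $k$, and for a node $l$, put

$$L_e=1+B_k^{1/3}|K_e|^{2/3},\qquad m_e=\frac{K_e^2}{L_e^2},\qquad L_l=2\sum_{e\text{ entering or leaving }l}L_e.$$

The weights $m_e$ of the arcs leaving $k$ sum to at most $\sum_e|K_e|^{2/3}/B_k^{2/3}=1$.

An *item* $c$ is a node or an arc. Let $\Phi_0(A)$ be the value of the expression in (3) at $H=\emptyset$. Then

$$\Gamma:=\sum_cL_c=10N+5\Phi_0(A)/\omega.$$

The static distribution is $q_c=L_c/\Gamma$.

Each arc $e=(k\to l)$ stores a copy $w_e$ of $z_k$. For the state $Z=(z,w)$, define

$$s_l=\sum_{e\text{ entering }l}K_ew_e,\qquad \tilde z_l=\operatorname{prox}_{\psi_l/L_l}(z_l-s_l/L_l),$$

$$r_l=z_l-\tilde z_l,\qquad r_e=\sqrt{m_e}\,(w_e-\tilde z_k).$$

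The gradient map of item $c$ is $L_cr_c$. Writing $\mathbf e[\cdot]$ for coordinate vectors, the update directions are

$$U_l=\mathbf e[z_l],\qquad U_e=\frac{\mathbf e[w_e]}{\sqrt{m_e}}-\sqrt{m_e}\,\mathbf e[z_k]-\operatorname{sgn}(K_e)\,\mathbf e[z_l].$$

---

**Algorithm 2** SPD1-EIS (exact importance sampling)

**Initialize:** $z=(x^0,y^0)$, and $w_e=z_k$ for every arc $e$ leaving $k$.

**For** $t=0,1,\dots$:

1. Let $S=\sum_cL_c|r_c|$ and $Q=\sum_cL_cr_c^2$. If $S=0$, stop.
2. Draw an item $c$ with probability $p_c^t=L_c|r_c|/S$.
3. Set $Z\leftarrow Z-\dfrac{Q}{6S}\operatorname{sgn}(r_c)\,U_c$.

---

### 3.2. Implementation of the Sampling

Assign each arc to the node it leaves. The share of node $k$ in $S$ is

$$S_k=L_k|r_k|+\sum_{e\text{ leaving }k}|K_e|\,|w_e-\tilde z_k|.$$

Store these arcs in a balanced search tree ordered by $w_e$, with subtree sums of $|K_e|$ and $|K_e|w_e$. A search for $\tilde z_k$ splits them into $O(\log(n+d))$ single arcs and subtrees, each lying on one side of $\tilde z_k$. The total weight of such a subtree, and of each of its own subtrees, is read off from the two stored sums. We can therefore evaluate $S_k$, or sample one of its terms, in $O(\log(n+d))$ time.

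The share of $k$ in $Q$ is obtained from $r_k$, $\tilde z_k$ and the running sums of $L_em_e$, $L_em_ew_e$ and $L_em_ew_e^2$. A binary tree over the numbers $S_k$ selects the node.

A step changes at most one key $w_e$. It changes $z$, $s$ and $\tilde z$ only at the selected node or at the ends of the selected arc, so at most two shares need recomputing. Each iteration thus takes $O(\log(n+d))$ time in the worst case, after an $O(N\log(n+d))$ setup.

### 3.3. Convergence Analysis

Let

$$\rho_t=\frac{\Gamma Q}{S^2}=\sum_c\frac{(p_c^t)^2}{q_c}=1+\chi^2(p^t\,\|\,q)\ \ge1.$$

After termination, we freeze the state and set $\rho_t=1$. Since all $L_c\ge1$, we have $\rho_t\le\Gamma$. Similar ratios govern the non-accelerated methods of Csiba et al. (2015) and Stich et al. (2017).

**Theorem 3.** *Algorithm 2 stops only at the saddle point, and*

$$\mathbb E\left[D_t\prod_{t'<t}\Big(1-\frac{\rho_{t'}}{30\,\Gamma}\Big)^{-1}\right]\le2D_0.$$

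*In particular, for $\varepsilon\in(0,1)$ it reaches $\mathbb ED_t\le\varepsilon D_0$ in time $O\big((N+\Phi_0(A)/\omega)\log(n+d)\log(2/\varepsilon)\big)$.*

*Proof.* Use $\|Z\|_m^2=\|z\|_2^2+\sum_em_ew_e^2$, so that $\|U_c\|_m^2\le3$. Let $Z^*$ consist of $z^*$ and exact copies of it. Put $V_t=\|Z^t-Z^*\|_m^2$ and $\xi=\tilde z-z^*$. Throughout, $e=(k\to l)$. Direct substitution gives

$$\langle U_l,Z-Z^*\rangle_m=r_l+\xi_l,\qquad \langle U_e,Z-Z^*\rangle_m=r_e-\sqrt{m_e}\,r_k-\operatorname{sgn}(K_e)(r_l+\xi_l).$$

We have $L_lr_l-s_l\in\partial\psi_l(\tilde z_l)$ and $K_e(w_e-z_k^*)=\operatorname{sgn}(K_e)L_er_e+K_e\xi_k$. Strong convexity and both parts of (12) therefore imply

$$\sum_lL_lr_l\xi_l-\sum_e\operatorname{sgn}(K_e)L_er_e\xi_l\ge\|\xi\|_2^2.$$

It follows that

$$\begin{aligned}
\sum_cL_cr_c\langle U_c,Z-Z^*\rangle_m
&\ge Q+\|\xi\|_2^2-\sum_eL_e|r_e|(|r_k|+|r_l|)\\
&\ge Q+\|\xi\|_2^2-\sum_eL_e\big(\tfrac12r_e^2+r_k^2+r_l^2\big)\\
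&=Q/2+\|\xi\|_2^2.
\end{aligned} \tag{13}$$

By Cauchy–Schwarz and the bound on the outgoing weights,

$$V_t=\sum_l(r_l+\xi_l)^2+\sum_e(r_e+\sqrt{m_e}\,\xi_k)^2\le\tfrac52\big(Q+4\|\xi\|_2^2\big). \tag{14}$$

If $S=0$, then (13) gives $\xi=0$ and (14) gives $V_t=0$. Otherwise, put $\eta_t=Q/(6S^2)=\rho_t/(6\Gamma)$. The mean step is $-\eta_t\sum_cL_cr_cU_c$, and every step has squared length at most $3\eta_t^2S^2=\eta_tQ/2$. By (13) and (14),

$$\mathbb E_tV_{t+1}\le V_t-\frac{\eta_t}2\big(Q+4\|\xi\|_2^2\big)\le\Big(1-\frac{\rho_t}{30\,\Gamma}\Big)V_t.$$

Since $\rho_t$ is determined before the draw, $V_t\prod_{t'<t}(1-\rho_{t'}/(30\Gamma))^{-1}$ is a supermartingale. The claims follow from $D_t\le V_t$, $V_0\le2D_0$, $\rho_t\ge1$ and Section 3.2. $\square$

**Remark 1.** The factor $\rho_t$ is known to the algorithm and is not bounded by any absolute constant. Suppose that the starting point is optimal outside one connected component $\mathcal C$ of the graph, as happens when a solved problem is edited within $\mathcal C$. Residuals outside $\mathcal C$ then remain zero, and Cauchy–Schwarz gives $\rho_t\ge\Gamma/\sum_{c\in\mathcal C}L_c$ until termination. We do not claim that $\rho_t$ is large on every instance.

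## 4. COMPLEXITY COMPARISON

### 4.1. General Bounds

Taking $H=\mathcal S$ in (3) gives

$$\Phi(A)\le\sum_i\operatorname{nnz}(a_i)\|a_i\|_2\le\min\Big\{NR,\ d\sum_i\|a_i\|_2\Big\}\le ndR.$$

Taking $H=\emptyset$, and using $\|z\|_{2/3}\le\sqrt{\operatorname{nnz}(z)}\,\|z\|_1$ and Cauchy–Schwarz, gives

$$\Phi(A)\le\Phi_0(A)\le2\sqrt N\,L_{\rm co}.$$

Thus $\Phi(A)$ is at most twice each parameter listed in Section 1. Since the two players have symmetric roles in (4), one can also run Algorithm 1 on the columns and obtain $\Phi(A^\top)$.

### 4.2. Compressible Feature Vectors

The following bound is independent of $d$ and of where the large entries are located.

**Corollary 1.** *Suppose that the $k$-th largest magnitude in every row is at most $Ck^{-\beta}$, where $\beta>3/2$. Then $\Phi(A)=O_\beta(Cn^{1+1/(2\beta)})$.*

*Proof.* Let $H$ contain the $k_0=\lceil n^{1/(2\beta)}\rceil$ largest entries of each row, or all nonzero entries if there are fewer. Since $\|a_i\|_2\le\|a_i\|_{2/3}=O_\beta(C)$, the first two sums in (3) are $O_\beta(Cnk_0)$. The third is at most

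$$\sqrt n\sum_{ij}|T_{ij}|=O_\beta(Cn^{3/2}k_0^{1-\beta})=O_\beta(Cnk_0).\qquad\square$$

When $C=O(R)$, the factor $d$ in the parameter $ndR$ of SPDC is therefore replaced by $n^{1/(2\beta)}$.

### 4.3. A Separation by a Factor of Order $n$

Let $d=n+1$ and $|a_{ij}|=(1+|i-j|)^{-2}$ for $j\le n$, with arbitrary signs. Let the last column be an intercept consisting of ones. Taking $H$ to be that column gives $\Phi(A)=O(n)$, because $\sum_kk^{-4/3}$ converges.

In contrast, $N=\Theta(n^2)$, every row has norm $\Theta(1)$, and $L_{\rm co}=\Theta(n)$. All the earlier parameters in Section 1 are therefore at least of order $n^2$, for both $A$ and $A^\top$. The two extreme choices of $H$ give orders $n^2$ and $n^{3/2}$, so the mixture in (3) is needed.

For $\omega=1/n$ and $p^t=q$, Algorithm 1 takes $O(n^2\log(n/\varepsilon))$ expected time including setup, which is nearly linear in the input size. The earlier bounds are of order $n^3\log(1/\varepsilon)$. The iteration count has the same order as that of SPDC, but an iteration costs $O(1)$ on average instead of $\Theta(d)$.

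## 5. Conclusion

We have shown that adaptive primal-dual sampling converges at an accelerated linear rate without any condition on the trajectory, and that this rate survives when most of each feature vector is left unread. We have also shown that exact gradient-map sampling can be carried out in logarithmic time per step.

The results have limits. The new algorithms store $O(N)$ extra numbers, their constants exceed those of SPDC, and we have not tested them numerically. They give no worst-case gain on dense matrices whose entries have equal magnitude, and for tall dense data the bound of Theorem 3 can exceed that of SPDC. Bounds that exploit spectral information, such as those of Agarwal et al. (2017), are not comparable with ours. Whether $\Phi(A)$ can be lowered further remains open.
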